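\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\teta}{\tilde{\eta}}

\title{A Short Convergence Proof for Subspace Federated Learning\\ under Heterogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Subspace SCAFFOLD (SSF) corrects client drift in federated learning while updating only a random $r$-dimensional part of a $d$-dimensional model in each round. Zhu, Huang, Xu and Li derived its convergence theorem from a recursion over local steps, a contraction estimate for the control variates, and a tuned Lyapunov function. This paper gives a short proof that uses none of these. We measure all errors in one mean-square norm over the whole run. The drift is then bounded by the triangle inequality, and the control error by Pythagoras' theorem. The proof needs weaker stepsize conditions and improves the optimization term of the rate from $\mathcal{O}(d^2/(r^2T))$ to $\mathcal{O}(d/(rT))$. It also makes explicit a weight on the initial control error. The original argument treats this weight as at most one, and an example shows that it cannot be omitted when the smoothness constant is very small.
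\end{abstract}

\section{Introduction}
\label{sec:intro}

Federated learning saves communication by letting $N$ clients take $K$ local steps between synchronizations \cite{mcmahan}. When the clients hold different data, their iterates drift apart. SCAFFOLD counters this drift with control variates \cite{scaffold}. The SSF algorithm of Zhu, Huang, Xu and Li \cite{ssf} applies the same correction inside a shared random subspace of relative dimension $\rho=r/d$, so that only $r$-dimensional vectors are communicated.

The main theorem of \cite{ssf} (Theorem~1 there) concerns $L$-smooth nonconvex losses and gradient noise of variance at most $\sigma^2$. It assumes that the local stepsize $\eta_l$ and the effective global stepsize $\teta$ satisfy
\begin{equation}
\label{eq:old-steps}
\eta_l\le\frac1{2KL},\quad
\teta\le\frac1{4L},\quad
72K^3L^2\eta_l^2\le\frac\rho8,\quad
\frac{3456L^4\teta^2K^3\eta_l^2}{\rho^3}\le1,\quad
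\teta\le\frac{\rho}{2L},
\end{equation}
and it asserts that
\begin{equation}
\label{eq:old-bound}
\min_{0\le t<T}\E\|\nabla F(x^t)\|^2
\le\frac{8(\Delta_F+\cC_0)}{\rho\teta T}
+\frac{4L\sigma^2\teta}{\rho NK}
+\frac{8000L^2K\eta_l^2\sigma^2}{\rho}.
\end{equation}
Here $\Delta_F$ is the initial objective gap and $\cC_0$ is the initial control error. No bound on heterogeneity is required.

The proof in \cite{ssf} works one round at a time. It solves a discrete Gr\"onwall recursion for the drift, proves a perturbed contraction for the full control error, and estimates the server movement separately. It then combines these in a Lyapunov function, whose coefficients must be checked against \eqref{eq:old-steps}. Our goal is to reach the conclusion directly. We make three contributions.

\begin{itemize}
\item We give a self-contained proof that consists of a few inequalities between four real numbers. The main observation is that a round uses only the \emph{projected} control error, and that this is exactly the component the round overwrites. Pythagoras' theorem therefore bounds its sum of squares by telescoping. The drift needs no recursion, because its largest value appears on both sides of a single triangle inequality.

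\item The same proof gives a stronger statement (Theorem~\ref{thm:main}). It needs only $\teta\le1/(4L)$ and $\eta_l\le\sqrt\rho/(12KL)$, which follow from \eqref{eq:old-steps}, and it replaces $8000$ by $32$. Since $\teta$ need not shrink with $\rho$, the $1/T$ term of the tuned rate improves by a factor of order $\rho$ (Corollary~\ref{cor:rate}).

\item We correct the weight on $\cC_0$. The Lyapunov function of \cite{ssf} starts at $\Delta_F+M\cC_0$ with $M=72L^2\teta K^3\eta_l^2/\rho$. The last step of that proof replaces this by $\Delta_F+\cC_0$, which presumes $M\le1$. Our bound has $\Delta_F+\kappa\cC_0$ with $\kappa=\rho M/(72K)$, and it holds for every $L$. It gives \eqref{eq:old-bound} as printed whenever $\kappa\le1$. Under \eqref{eq:old-steps}, this covers all cases with $M\le1$ and all cases with $L\ge1/2304$. Some such proviso is unavoidable, since \eqref{eq:old-bound} can fail for very small $L$ (Section~\ref{sec:examples}).
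\end{itemize}

\section{Related Work}

Three lines of work bear on our proof: analyses of drift correction, subspace methods, and energy arguments from signal processing and control.

\subsection{Federated Learning and Drift Correction}
The division of the analysis into client drift, control error and descent goes back to SCAFFOLD \cite{scaffold}, and we keep it. Later analyses treat momentum \cite{cheng} and, for controls computed at the server iterate, Hessian similarity \cite{tovmasyan}. These concern full-dimensional updates. The polarization step in our Lemma~\ref{lem:progress} is standard in the analysis of local SGD; see, for example, \cite{yu}.

\subsection{Subspace and Sketching Methods}
FedSub \cite{fedsub} performs local training in a subspace and keeps low-dimensional dual variables. SSF \cite{ssf} keeps full control variates and refreshes their active component. This refresh has the form of the sketch-and-project update that SEGA \cite{sega} uses to estimate a gradient. The SSF theorem also appears, with the same Lyapunov function, in the report \cite{reasflow}. We know of no other proof of it.

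\subsection{Energy Conservation and Small-Gain Arguments}
The control update of SSF is also a unit step of the affine projection algorithm of adaptive filtering. Our identity \eqref{eq:pythagoras} is an instance of the energy conservation relation for that algorithm, used by Shin and Sayed \cite{shin}. Rupp and Sayed \cite{rupp} combined relations of this kind with small-gain arguments, in which the norm of a whole error sequence is bounded by a small multiple of itself plus known terms. Nedi\'c, Olshevsky and Shi \cite{nedic} applied small-gain arguments to gradient tracking. Xin, Khan and Kar \cite{xin} bounded accumulated tracking errors in the stochastic nonconvex setting.

\subsection{Positioning of This Work}
The algorithm and the target bound are due to \cite{ssf}, and the general devices above are known. Our contribution is to apply them to the projected control error of SSF, which removes the recursions and the Lyapunov function. No result from the cited papers is used in the proof.

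\section{Methodology}
\label{sec:method}

This section recalls the problem and writes SSF in the form used in the proof.

\subsection{Problem setup}
The objective is $F=\frac1N\sum_{i=1}^NF_i$, where $F_i:\R^d\to\R$ is the loss of client $i$ and $F^*=\inf F>-\infty$. The method starts from a fixed model $x^0$, square-integrable client controls $c_i^0$, and the server control $c^0=\frac1N\sum_ic_i^0$. This relation between the controls is also used in the proof of Lemma~3 of \cite{ssf}, and it cannot be dropped (Section~\ref{sec:examples}). We write
\[
\Delta_F=F(x^0)-F^*,\qquad
\cC_0=\frac1N\sum_{i=1}^N\E\|c_i^0-\nabla F_i(x^0)\|^2 .
\]

\subsection{The algorithm in ambient coordinates}
In round $t$, all $N$ clients share a matrix $P_t\in\R^{r\times d}$ with orthonormal rows. Let $\cP_t=P_t^\top P_t$ be the associated orthogonal projector. Algorithm~1 of \cite{ssf} updates the coordinates $P_tx^t$ and then adds back the residual $(I-\cP_t)x^t$. Written in $\R^d$, it sets $y_i^{t,0}=x^t$ and
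\begin{align}
y_i^{t,k+1}&=y_i^{t,k}-\eta_l\cP_t\bigl(g_i^{t,k}-c_i^t+c^t\bigr),\qquad 0\le k<K,\label{eq:local}\\
c_i^{t+1}&=(I-\cP_t)c_i^t+\cP_t\,\frac1K\sum_{k<K}g_i^{t,k},\label{eq:control}\\
c^{t+1}&=(I-\cP_t)c^t+\cP_tv^t,\qquad
x^{t+1}=x^t+\frac{\eta_g}N\sum_i\bigl(y_i^{t,K}-x^t\bigr).\notag
\end{align}
Here $g_i^{t,k}$ is a stochastic gradient of $F_i$ at $y_i^{t,k}$, and $v^t=\frac1{NK}\sum_{i,k}g_i^{t,k}$. These updates preserve $c^t=\frac1N\sum_ic_i^t$. The controls therefore cancel in the server step, which becomes
\begin{equation}
\label{eq:server}
x^{t+1}=x^t-\teta\,\cP_tv^t,\qquad \teta:=\eta_g\eta_lK .
\end{equation}

\section{Theory}
\label{sec:theory}

After fixing assumptions and notation, we prove four short lemmas. We then combine them into the convergence theorem and tune the stepsizes.

\subsection{Assumptions}

We use the assumptions of \cite{ssf}, with the conditioning that its proofs rely on written out. Let $\cF_t$ be the history before $P_t$ is drawn. Let $\cF_{t,k}$ contain in addition $P_t$ and all clients' samples from the local steps $j<k$ of round $t$.

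\begin{assumption}[Smoothness]\label{ass:smooth}
Every $\nabla F_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Unbiased gradients with bounded variance]\label{ass:noise}
Given $\cF_{t,k}$, the noises $\xi_i^{t,k}=g_i^{t,k}-\nabla F_i(y_i^{t,k})$, $1\le i\le N$, are independent, with mean zero and second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Shared random subspace]\label{ass:subspace}
$\E[\cP_t\mid\cF_t]=\rho I$, where $\rho=r/d$.
\end{assumption}

\subsection{Notation and projector geometry}

Fix $T\ge1$. For a family $z=(z_i^t)$ of random vectors, define the Hilbert norm
\[
\|z\|_*^2=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\E\|z_i^t\|^2 .
\]
A family without a client index is regarded as constant in $i$. Write $(\cP z)_i^t=\cP_tz_i^t$ and $\bar z^t=\frac1N\sum_iz_i^t$. The maps $z\mapsto\cP z$, $z\mapsto\bar z$ and $z\mapsto z-\bar z$ are commuting orthogonal projections, so none of them increases the norm. Since $\|\cP_tq\|^2=\langle q,\cP_tq\rangle$, Assumption~\ref{ass:subspace} gives
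\begin{equation}
\label{eq:isotropy}
\|\cP z\|_*=\sqrt\rho\,\|z\|_*\qquad\text{if every $z_i^t$ is $\cF_t$-measurable.}
\end{equation}

Let $u_i^t=c_i^t-\nabla F_i(x^t)$ be the control error, and let $y^k=(y_i^{t,k})$. The proof compares four numbers, which measure the gradient, the server step, the control error and the drift:
\[
G=\|\cP\nabla F(x)\|_*,\qquad
S=\|\cP v\|_*,\qquad
U=\|\cP u\|_*,\qquad
D=L\max_{0\le k<K}\|y^k-x\|_* .
\]
They are finite, because each update preserves square integrability under Assumptions~\ref{ass:smooth} and~\ref{ass:noise}. We abbreviate the normalized stepsizes by
\[
a=KL\eta_l,\qquad b=L\teta .
\]
Assumptions~\ref{ass:smooth}--\ref{ass:subspace} are in force in all four lemmas.

\subsection{Gradient and variance bounds}

\begin{lemma}[Averaged Gradient Errors]
\label{lem:errors}
For $0\le k\le K$, let
\[
w_i^{t,k}=\frac1K\sum_{j<k}\bigl(g_i^{t,j}-\nabla F_i(x^t)\bigr),
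\qquad
h^t=\frac1{NK}\sum_{i}\sum_{j<K}\nabla F_i(y_i^{t,j}).
\]
Then
\[
\|w^k\|_*\le D+\frac\sigma{\sqrt K},\qquad
\|h-\nabla F(x)\|_*\le D,\qquad
\|v-h\|_*^2\le\frac{\sigma^2}{NK}.
\]
\end{lemma}

\begin{proof}
Put $e_i^{t,j}=\nabla F_i(y_i^{t,j})-\nabla F_i(x^t)$. Smoothness gives $\|e^j\|_*\le D$ for $j<K$. By Assumption~\ref{ass:noise}, the noises of a round are pairwise orthogonal in mean square, so a sum of $m$ of them has second moment at most $m\sigma^2$. The three bounds now follow from
\[
w^k=\frac1K\sum_{j<k}e^j+\frac1K\sum_{j<k}\xi^j,\qquad
h-\nabla F(x)=\frac1K\sum_{j<K}\bar e^{\,j},\qquad
v^t-h^t=\frac1{NK}\sum_{i,j}\xi_i^{t,j}.\qedhere
\]
\end{proof}

\subsection{Client drift bound}

\begin{lemma}[Client Drift]
\label{lem:drift}
$D\le a\bigl(D+\sigma/\sqrt K+G+U\bigr)$.
\end{lemma}

\begin{proof}
Sum the first $k$ steps of \eqref{eq:local}. Since $\bar u^t=c^t-\nabla F(x^t)$, this gives
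\[
L(y^k-x)=-a\,\cP\Bigl(w^k+\frac kK\nabla F(x)-\frac kK(u-\bar u)\Bigr).
\]
Apply the triangle inequality, Lemma~\ref{lem:errors} and $\|\cP(u-\bar u)\|_*\le U$, and maximize over $k<K$.
\end{proof}

\subsection{Progress over all rounds}

\begin{lemma}[Total Progress]
\label{lem:progress}
If $b\le1/4$, then
\[
G^2+\frac b2S^2\le\frac{2\Delta_F}{\teta T}+\frac{3b\sigma^2}{NK}+D^2 .
\]
\end{lemma}

\begin{proof}
Smoothness and \eqref{eq:server} give
\[
\frac2{\teta}\bigl(F(x^t)-F(x^{t+1})\bigr)
\ge2\langle\cP_t\nabla F(x^t),\cP_tv^t\rangle-b\|\cP_tv^t\|^2 .
\]
In expectation we may replace $v^t$ by $h^t$ in the inner product, because $\E[v^t-h^t\mid\cF_{t,0}]=0$. Average over $t$, and use $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$ with Lemma~\ref{lem:errors}:
\[
\frac{2\Delta_F}{\teta T}\ge G^2+\|\cP h\|_*^2-D^2-bS^2 .
\]
Lemma~\ref{lem:errors} also gives $S^2\le2\|\cP h\|_*^2+2\sigma^2/(NK)$. Hence
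$\|\cP h\|_*^2\ge3b\|\cP h\|_*^2\ge\frac{3b}2S^2-\frac{3b\sigma^2}{NK}$,
and the claim follows.
\end{proof}

\subsection{Control variate energy balance}

\begin{lemma}[Energy Balance]
\label{lem:energy}
$U\le\sqrt{\cC_0/T}+D+\sigma/\sqrt K+2bS/\sqrt\rho$.
\end{lemma}

\begin{proof}
Let $\delta_i^t=\nabla F_i(x^{t+1})-\nabla F_i(x^t)$, so that $\|\delta\|_*\le bS$ by \eqref{eq:server}. Subtracting $\nabla F_i(x^t)$ from \eqref{eq:control} gives
$u_i^{t+1}+\delta_i^t=(I-\cP_t)u_i^t+\cP_tw_i^{t,K}$.
By Pythagoras' theorem,
\begin{equation}
\label{eq:pythagoras}
\|\cP_tu_i^t\|^2=\|\cP_tw_i^{t,K}\|^2+\|u_i^t\|^2-\|u_i^{t+1}+\delta_i^t\|^2 .
\end{equation}
Drop the last term when $t=T-1$. For $t<T-1$, use $\|u_i^{t+1}+\delta_i^t\|^2\ge\|u_i^{t+1}\|^2-2\|u_i^{t+1}\|\,\|\delta_i^t\|$. Now take expectations and average over $t$ and $i$. The terms $\|u_i^t\|^2$ telescope, and Cauchy--Schwarz and \eqref{eq:isotropy} give
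\[
U^2\le\frac{\cC_0}T+\|w^K\|_*^2+2\|u\|_*\|\delta\|_*
\le\frac{\cC_0}T+\|w^K\|_*^2+\frac{2bS}{\sqrt\rho}\,U .
\]
For nonnegative numbers, $U^2\le A^2+BU$ implies $U\le A+B$. Take $A=\sqrt{\cC_0/T}+\|w^K\|_*$ and apply Lemma~\ref{lem:errors}.
\end{proof}

\subsection{Main convergence theorem}

\begin{theorem}[Convergence of SSF]
\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:subspace} hold, and let
\begin{equation}
\label{eq:steps}
0<\teta\le\frac1{4L},\qquad 0<\eta_l\le\frac{\sqrt\rho}{12KL}.
\end{equation}
Put $\kappa=\teta(KL\eta_l)^2$. Then, for every $T\ge1$,
\begin{equation}
\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x^t)\|^2
\le\frac{8(\Delta_F+\kappa\,\cC_0)}{\rho\teta T}
+\frac{4L\sigma^2\teta}{\rho NK}
+\frac{32L^2K\eta_l^2\sigma^2}{\rho}.
\end{equation}
In particular, the conditions \eqref{eq:old-steps} imply \eqref{eq:main} with $\kappa\le1/(2304L)$, and they imply \eqref{eq:old-bound} whenever $\kappa\le1$.
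\end{theorem}

\begin{proof}
\textbf{Step 1: Bounding the drift.}
Inserting Lemma~\ref{lem:energy} into Lemma~\ref{lem:drift} gives
\[
(1-2a)D\le a\Bigl(G+\frac{2bS}{\sqrt\rho}+\sqrt{\frac{\cC_0}T}+\frac{2\sigma}{\sqrt K}\Bigr).
\]
Square this, using $1-2a\ge5/6$ and $4\cdot(6/5)^2\le6$. Since $6a^2\le\rho/24$ and $b\le1/4$,
\[
D^2\le6a^2\Bigl(G^2+\frac{4b^2S^2}\rho+\frac{\cC_0}T+\frac{4\sigma^2}K\Bigr)
\le\frac14G^2+\frac b2S^2+\frac{6a^2\cC_0}T+\frac{24a^2\sigma^2}K .
\]

\noindent\textbf{Step 2: Adding the progress bound.}
Insert this into Lemma~\ref{lem:progress}. The terms in $S$ cancel, leaving
\[
\frac34G^2\le\frac{2\Delta_F}{\teta T}+\frac{6a^2\cC_0}T+\frac{3b\sigma^2}{NK}+\frac{24a^2\sigma^2}K .
\]
By \eqref{eq:isotropy}, the left side of \eqref{eq:main} equals $G^2/\rho$. Multiplying by $4/(3\rho)$ proves \eqref{eq:main}.

Finally, \eqref{eq:old-steps} contains the conditions $\teta\le1/(4L)$ and $a^2\le\rho/(576K)$. These give \eqref{eq:steps} and $\kappa=\teta a^2\le1/(2304L)$. As a minimum is at most an average, \eqref{eq:old-bound} follows when $\kappa\le1$.
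\end{proof}

Working with the projected error also matters for the last term of \eqref{eq:old-bound}. The Lyapunov argument of \cite{ssf} tracks the full error and produces the noise term $3M\sigma^2/K=216L^2\teta K^2\eta_l^2\sigma^2/\rho$. Once $K/\rho\ge5$, this exceeds the amount $1000L^2\teta K\eta_l^2\sigma^2$ allowed in Step~6 of that proof. In Lemma~\ref{lem:energy} the noise enters with coefficient one, so no such loss occurs. In addition, Lemma~3 of \cite{ssf} treats $\cP_th^t$ and $\cP_t(v^t-h^t)$ as uncorrelated, although later local iterates depend on earlier noise. Our proof does not need that step.

\subsection{Harmonic-step-size corollary}

We tune \eqref{eq:main} with the harmonic rule used in \cite{ssf}.

\begin{corollary}[Rate with harmonic stepsize]
\label{cor:rate}
Let Assumptions~\ref{ass:smooth}--\ref{ass:subspace} hold, and suppose that $R:=\Delta_F+\cC_0/(576L)>0$. Choose
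\[
\eta_l=\min\Bigl\{\frac{\sqrt\rho}{12KL},\ \sqrt{\frac R{LK\sigma^2T}}\Bigr\},
\qquad
\frac1{\teta}=4L+\sqrt{\frac{L\sigma^2T}{2NKR}},
\]
where the second entry of the minimum is $+\infty$ if $\sigma=0$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x^t)\|^2
\le\frac{64LR}{\rho T}+\frac{8\sqrt2\,\sigma\sqrt{LR}}{\rho\sqrt{NKT}} .
\]
\end{corollary}

\begin{proof}
These stepsizes satisfy \eqref{eq:steps}, so $\kappa\le1/(576L)$ and $\Delta_F+\kappa\cC_0\le R$. Put $Z=4\sqrt2\,\sigma\sqrt{LR}/(\rho\sqrt{NKT})$. The three terms on the right of \eqref{eq:main} are at most $32LR/(\rho T)+Z$, $Z$ and $32LR/(\rho T)$, respectively.
\end{proof}

The corresponding first term in Corollary~1 of \cite{ssf} is $112L(\Delta_F+\cC_0)/(\rho^2T)$. The stochastic term has the same form as there, with linear speedup in $N$ and $K$.

\section{Examples}
\label{sec:examples}

This section is not needed for the proof. It shows that \eqref{eq:old-bound} can fail without either of the two conventions left implicit in \cite{ssf}. In both examples $d=r=1$, $\sigma=0$, $T=64$, $x^0=1$, $K\le2$, $\eta_l=1/(100L)$ and $\teta=1/(4L)$, so \eqref{eq:old-steps} holds.

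\subsection{The weight on the initial control error}
Let $N=K=2$, $F_1(x)=Lx^2/2$ and $F_2=0$. Start with $c_2^0=0$ and $c_1^0=2c^0$, and write $c^t=Lz^t$. The algorithm reduces to
\[
z^{t+1}=\frac{199x^t+z^t}{400},\qquad x^{t+1}=x^t-\frac{z^{t+1}}4,
\]
which does not involve $L$. Choose $z^0$ so that $z^1=-4\cdot2^{64}$. Then $x^1=1+2^{64}$ and $|z^1|\le4x^1$. Whenever $|z^t|\le4x^t$, we have $|z^{t+1}|\le x^t$, hence $x^{t+1}\ge\frac34x^t$ and $|z^{t+1}|\le4x^{t+1}$. So $x^t\ge1$ for all $t<64$, and the left side of \eqref{eq:old-bound} equals $L^2/4$.

On the other hand, $\Delta_F=L/4$ and $\cC_0=L^2(2z^0-1)^2/2$. The right side of \eqref{eq:old-bound} is therefore $L^2/8+L^3(2z^0-1)^2/4$, which is less than $L^2/4$ for small $L$. The cause is that $\Delta_F$ and $\cC_0$ scale differently when the losses are multiplied by a constant. The weight $\kappa$ makes \eqref{eq:main} invariant under this rescaling.

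\subsection{The initial server control}
Let $N=K=L=1$, $F(x)=x^2/2$ and $c_1^0=1$, and leave $c^0$ arbitrary. Then $x^1=1-c^0/4$, and $x^{t+1}=\frac34x^t$ for $t\ge1$. For large $|c^0|$, the left side of \eqref{eq:old-bound} equals $1$ and the right side equals $1/4$. Thus $c^0$ cannot be chosen independently of the client controls.

\section{Conclusion}

The convergence of SSF follows from the descent inequality, a triangle inequality for the drift, and a Pythagorean identity for the control variates, each applied over the whole run. The control update overwrites exactly the part of the error that the clients have just used, so that part can be summed directly. This proves the theorem of Zhu, Huang, Xu and Li, with its weight on the initial control error made explicit, under weaker stepsize conditions and with a better dependence of the optimization term on the subspace ratio.

\end{document}
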